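# Selective quantum state tomography at a depth independent of system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective quantum state tomography estimates any element of an $n$-qubit density matrix to error $\epsilon$ from a fixed measurement record of $O(\epsilon^{-2})$ copies. We determine how shallow the circuits producing this record can be, for nonadaptive single-copy measurements on a line of qubits without ancillas. We show that (i) Clifford circuits of depth $O(\log(1/\epsilon))$ suffice with $O(\epsilon^{-2})$ copies, however large $n$ is; (ii) at depth $o(\log(1/\epsilon))$, no choice of gates or estimator makes the number of copies independent of $n$; (iii) for large $n$ and $2^{-\sqrt n}\le\epsilon\le1/6$, the optimal number of copies is $\exp\Theta(\sqrt{n\log(1/\epsilon)})$ at depth zero or one, and $n^{\Theta(\log(1/\epsilon)/D)}$ at every depth $D$ from two up to a fixed fraction of $\log\min\{n,1/\epsilon\}$. The construction in (i) extends to operators of bounded entrywise 1-norm.

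## Introduction

Reading out a large quantum device costs both copies of its state and gates applied to each copy. For individual density matrix elements, Morris and Dakić removed the dependence of the first cost on system size [1]. Their selective quantum state tomography (SQST) measures each copy in a random member of a complete set of mutually unbiased bases. Any element $\rho_{xy}$, named after the experiment, is then recovered from $O(\epsilon^{-2})$ outcomes. Classical shadows give the same guarantee with random Clifford circuits [2].

The second cost still grows with the number of qubits $n$. Yang and Zhu implement mutually unbiased bases in depth $O(\log n)$ with all-to-all gates, which is optimal for Clifford implementations of almost all of their bases [3]. On a line, shallow shadows [4] work at depth $O(\log(n/\epsilon))$ by way of approximate designs [5]. The best ancilla-free guarantee we know is due to Cho, Oh and Kim [6]: one-dimensional circuits of depth $O(\log n)$ give an unbiased estimator of any observable $O$, with variance $O(\mathrm{tr}\,O^2)$. Constant depth has been reached for stabilizer fidelities, using all-to-all gates, feedforward and $O(n\log(n/\epsilon))$ ancillas [7]. Single-qubit measurements suffice if the element is known beforehand [8], but this gives up the fixed record.

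In this paper we show that SQST needs no growth of depth with $n$, and we find what each further saving in depth costs in copies.

Our model is as follows. The qubits lie on a line. A circuit of depth $D$ has $D$ layers of arbitrary two-qubit gates on disjoint neighbouring pairs, with single-qubit gates free. It uses no ancillas and ends by measuring all qubits in the computational basis. A protocol draws a list of $N$ circuits of depth at most $D$ in advance and applies one to each copy. Given the record and a pair $x,y\in\{0,1\}^n$, it must estimate $\rho_{xy}$ to within $\epsilon$ with probability at least $2/3$, for every $\rho,x,y$. Let $N_D(n,\epsilon)$ be the least possible $N$. We write $\log$ for the binary logarithm and $L=\log(1/\epsilon)$.

**Result 1.** *For all $n,M\ge1$ and $0<\epsilon,\delta<1$, Clifford circuits of depth at most $35\lceil\log(1+2/\epsilon)\rceil$ on $2\lceil16\epsilon^{-2}\ln(4M/\delta)\rceil$ copies suffice to estimate any $M$ elements, chosen independently of the record, to within $\epsilon$ with probability at least $1-\delta$.*

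**Result 2.** *For all integers $D\ge0$ and $t\ge1$ with $3\epsilon\,2^{(4D+1)t}\le1$,*

$$N_D(n,\epsilon)\ \ge\ \frac{2^{-(8D+4)t}}{162\,\epsilon^2}\binom{\lfloor n/(4D+1)\rfloor}{t}.\tag{1}$$

**Result 3.** *For sufficiently large $n$ and $2^{-\sqrt n}\le\epsilon\le1/6$, with absolute implied constants,*

$$\log N_D(n,\epsilon)=\begin{cases}\Theta\big(\sqrt{nL}\big), & D\le1,\\[2pt] \Theta\big(L\log n\,/\,D\big), & 2\le D\le\frac1{52}\min\{L,\log n\}.\end{cases}\tag{2}$$

By Eq. (1) with $t=1$, the number of copies grows at least linearly in $n$ whenever $6\epsilon\cdot16^D\le1$. The depth in Result 1 is therefore optimal up to a constant factor among protocols whose copy count is independent of $n$.

We begin with the measurement bases that replace the mutually unbiased bases of [1].

## Entanglement-Swapping Bases

The circuits have the staggered two-layer layout of [5]. Their second layer consists of Bell measurements, which were used for shadow estimation in [9]. Here they carry Pauli operators along the whole line, as in gate teleportation [10].

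Fix $k\ge1$ and put $q=4^k$. Divide the line into $m$ blocks of $2k$ qubits, each with a left and a right half. Appendix A treats the case where $2k$ does not divide $n$. Bit strings are added modulo two, and $z_j$ denotes the part of $z$ in block $j$.

For $p=(p',p'')\in\mathbb F_2^k\times\mathbb F_2^k$, let $\sigma(p)=X^{p'}Z^{p''}$. Let $|\Phi\rangle=2^{-k/2}\sum_u|u,u\rangle$, and define a Clifford unitary on a block by $B|z\rangle=(\sigma(z)\otimes I)|\Phi\rangle$. The operator $\sigma(p)\otimes\sigma(r)$ maps $B|z\rangle$ to $(\sigma(p)\sigma(z)\sigma(r)^T\otimes I)|\Phi\rangle$. Multiplying out gives

$$B^\dagger\big(\sigma(p)\otimes\sigma(r)\big)B=\pm X^{p+r}Z^{(p'',r')}.\tag{3}$$

In particular, a measurement in the Bell basis $\{B|z\rangle\}$ measures every $\sigma(p)\otimes\sigma(p)$.

For each block, independently choose a uniformly random invertible matrix $A_j$ and a uniformly random symmetric matrix $G_j$, both binary and of size $2k\times2k$. The first layer applies to block $j$ the Clifford unitary

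$$C_j|z\rangle=i^{z^TG_jz}\,B|A_jz\rangle,$$

with the exponent evaluated over the integers. The second layer measures the right half of block $j$ and the left half of block $j+1$ in the Bell basis, for every $j<m$. The left half of block 1 is measured in the $Z$ basis, and the right half of block $m$ in the $X$ basis.

Every Clifford unitary on $r$ consecutive qubits has depth at most $7r$ [11]. Allowing for Appendix A, the whole circuit has depth at most $35k$. For $k=1$ its depth is two.

The second layer measures every operator

$$\bigotimes_{j=1}^m\sigma(p_{j-1})\otimes\sigma(p_j)\qquad\text{with } p_0'=0,\ \ p_m''=0.\tag{4}$$

Given $a\in\mathbb F_2^n$, we choose

$$h_j=\sum_{i\le j}A_ia_i,\qquad p_0=(0,h_m''),\qquad p_j=p_0+h_j.\tag{5}$$

This meets both boundary conditions, and $p_{j-1}+p_j=A_ja_j$. Conjugation by $|z\rangle\mapsto|Az\rangle$ takes $X^uZ^v$ to $X^{A^{-1}u}Z^{A^Tv}$. Conjugation by $i^{z^TGz}$ takes $X^u$ to $X^uZ^{Gu}$ up to a phase. Together with Eq. (3), this shows that the operator (4), pulled back through the first layer, equals $X^aZ^c$ up to a known phase, where

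$$c_j=A_j^T(p_{j-1}'',p_j')+G_ja_j.\tag{6}$$

Thus, for every $a$, a single run reveals an eigenvalue $e\in\{\pm1,\pm i\}$ of a known operator $X^aZ^c$.

To estimate $\rho_{xy}$ with $x\ne y$, put $a=x+y$ and $\eta_{xy}=(-1)^{c\cdot x}e$. As in [1], this estimator is a pure phase. Since $\mathrm{tr}(\rho X^aZ^c)=\sum_z(-1)^{c\cdot z}\rho_{z,z+a}$,

$$\mathbb E\,\eta_{xy}=\sum_b f(b)\,\rho_{x+b,y+b},\qquad f(b)=\mathbb E\,(-1)^{b\cdot c}.\tag{7}$$

We have $f(0)=1$. Positivity of $\rho$ gives

$$\sum_b|\rho_{x+b,y+b}|\le\frac12\sum_b\big(\rho_{x+b,x+b}+\rho_{y+b,y+b}\big)=1.\tag{8}$$

The systematic error is therefore at most $\max_{b\ne0}|f(b)|$. Mutually unbiased bases make $c$ exactly uniform. By Eq. (8), it is enough for $c$ to have small bias in the sense of Naor and Naor [12].

## Selective Tomography

We now bound $f$. Call block $j$ *active* if $a_j\ne0$, and call a maximal run of inactive blocks a *gap*. By Eq. (5), $p_j$ has a constant value $p_g$ along each gap $g$.

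Condition on the matrices $A_j$ of the active blocks. This fixes every $p_j$ and leaves the $c_j$ independent. On an active block, $G_ja_j$ is uniform, so $c_j$ is uniform. On a block in gap $g$, Eq. (6) gives $c_j=0$ if $p_g=0$, and otherwise $c_j$ is uniform among nonzero vectors. In the latter case $(-1)^{b_j\cdot c_j}$ has mean $-1/(q-1)$ for each $b_j\ne0$.

It follows that $f(b)=0$ if $b$ is nonzero on an active block. For all other $b$,

$$|f(b)|\le\mathbb E\prod_{g:\,b_g\ne0}\chi(p_g),\qquad \chi(p)=\begin{cases}1,&p=0,\\ 1/(q-1),&p\ne0.\end{cases}\tag{9}$$

By Eq. (5), $p_j'$ is the first half of $\sum_{i\le j}A_ia_i$, and $p_j''$ is the second half of $\sum_{i>j}A_ia_i$. As $a\ne0$, some block $i$ is active. Given the other matrices, $p_j=0$ requires one half of the uniformly random nonzero vector $A_ia_i$ to take a prescribed value. This has probability at most $2^k/(q-1)$. Keeping a single factor in Eq. (9), we obtain

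$$|f(b)|\le\frac{2^k+1}{4^k-1}=\frac1{2^k-1}\qquad(b\ne0).\tag{10}$$

This bound does not involve the length of the line. The resulting procedure is:

1. Set $k=\lceil\log(1+2/\epsilon)\rceil$.
2. Measure each of $N$ copies in an independently drawn entanglement-swapping basis, and store the matrices and outcomes.
3. Measure $N$ further copies in the computational basis.
4. For $x\ne y$, compute $\eta_{xy}$ for each copy in step 2 and return the average. This takes $O(nk)$ bit operations per copy.
5. For $x=y$, return the frequency of $x$ in step 3.

By Eqs. (7), (8) and (10), the systematic error is at most $\epsilon/2$. For the average $\bar\eta$ of $N$ independent samples of modulus at most $\Lambda$, Hoeffding's inequality on the real and imaginary parts gives

$$\Pr\big(|\bar\eta-\mathbb E\bar\eta|\ge\epsilon/2\big)\le4e^{-N\epsilon^2/(16\Lambda^2)}.\tag{11}$$

Taking $\Lambda=1$ and a union bound over $M$ elements proves Result 1. With $M=4^n$, it also gives full tomography in the max norm from $O(n/\epsilon^2)$ copies, as in [1], now at depth $O(\log(2/\epsilon))$.

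## A Lower Bound at Every Depth

The obstruction is the conflict between which-path information and interference [13]. We hide an element so that detecting it requires $Z$ information on $t$ unknown qubits and coherence across the rest.

Let $\ell=4D+1$, and mark $W=\lfloor n/\ell\rfloor$ disjoint windows of $\ell$ consecutive qubits. We may assume $t\le W$. Choose a uniformly random set $T$ of $t$ windows. Let $V$ be the set of qubits outside these windows, and let $Z_T$ be the product of $Z$ on their central qubits. For independent uniform $u,v\in\{0,1\}^V$ and $\lambda=3\epsilon2^{\ell t}\le1$, define

$$\rho_\pm=2^{-\ell t-1}\Big[\big(|u\rangle\langle u|+|v\rangle\langle v|\big)\otimes I\ \pm\ \lambda\big(|u\rangle\langle v|+|v\rangle\langle u|\big)\otimes Z_T\Big].$$

Both are density matrices, including when $u=v$. Their elements at $x=(u,0)$, $y=(v,0)$ differ by at least $\lambda2^{-\ell t}=3\epsilon$. The two records of a successful protocol must therefore have total variation distance at least $1/3$.

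Fix a circuit $U$ of depth at most $D$ and an outcome $s$. In the state $U^\dagger|s\rangle$, sets of qubits at pairwise distance greater than $2D$ have disjoint light cones, so their joint state is a product. Each window centre is at distance greater than $2D$ from everything outside its window.

Let $\tau$ be the reduced state of $U^\dagger|s\rangle$ on $V$, and let $\mu_i$ be its $Z$ expectation at the centre of window $i$. The probabilities of $s$ are then

$$P_\pm(s)=2^{-\ell t-1}\Big[\tau_{uu}+\tau_{vv}\pm2\lambda\,\mathrm{Re}\,\tau_{uv}\prod_{i\in T}\mu_i\Big].$$

Using $|\tau_{uv}|^2\le\tau_{uu}\tau_{vv}$ and $\tau_{uu}+\tau_{vv}\ge2\sqrt{\tau_{uu}\tau_{vv}}$, we bound the squared Hellinger distance:

$$H^2:=1-\sum_s\sqrt{P_+P_-}\ \le\ \frac12\sum_s\frac{(P_+-P_-)^2}{P_++P_-}\ \le\ \lambda^22^{-\ell t}\sum_s\sqrt{\tau_{uu}\tau_{vv}}\prod_{i\in T}\mu_i^2.\tag{12}$$

Put $\beta_i=(1-\sqrt{1-\mu_i^2})/2$, so that $\mu_i^2=4\beta_i(1-\beta_i)\le4\beta_i$. Under the distribution $u\mapsto\tau_{uu}$, the centres of the $W-t$ windows outside $T$ are independent bits. Applying Cauchy–Schwarz to the other bits of $u$ gives

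$$\Big(\sum_u\sqrt{\tau_{uu}}\Big)^2\le2^{|V|-(W-t)}\prod_{j\notin T}\Big(\sqrt{\tfrac{1+\mu_j}2}+\sqrt{\tfrac{1-\mu_j}2}\Big)^2=2^{|V|}\prod_{j\notin T}(1-\beta_j).$$

Since $|V|+\ell t=n$, averaging Eq. (12) over $u$ and $v$ yields

$$\mathbb E_{u,v}H^2\le\lambda^24^t\,2^{-n}\sum_s\prod_{i\in T}\beta_i\prod_{j\notin T}(1-\beta_j).$$

The $\beta_i$ depend on $U$ and $s$ but not on $T$. The product is the probability that independent coins of biases $\beta_i$ show heads exactly on $T$, so its sum over $T$ is at most one. Hence, for every $U$,

$$\mathbb E_{T,u,v}H^2\le\lambda^24^t\Big/\binom Wt.$$

For a fixed list of circuits the outcomes are independent, and their squared total variation distance is at most twice the sum of the individual $H^2$. Averaging over the list and over $T,u,v$ gives $1/9\le2N\lambda^24^t/\binom Wt$. This is Result 2.

Now suppose $1\le D\le\frac1{52}\min\{L,\log n\}$. Taking $t=1$ gives

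$$N_D\ge\frac{n\,2^{-16D}}{162\,\epsilon^2}\ge\frac{\sqrt n}{162\,\epsilon^2}.$$

On the other hand, Result 1 and [6] together achieve $O(\epsilon^{-2})$ copies at depth $O(\min\{L,\log n\})$. The threshold depth for $O(\epsilon^{-2})$ copies is thus $\Theta(\min\{L,\log n\})$.

If in addition $L\le\sqrt n$, take $t=\lfloor(L-2)/\ell\rfloor\ge L/(10D)$. Then $W/t\ge n/(2L)\ge\sqrt n/2$, and $\epsilon^{-2}\ge162$. Using $\binom Wt\ge(W/t)^t$, we get

$$N_D\ge\big(\sqrt n\,2^{-13D}\big)^t\ge n^{t/4}\ge n^{L/(40D)}.$$

This is the lower bound in the second line of Eq. (2).

## Trading Copies for Depth

To match this bound we keep $k$ small and cancel the systematic error by inclusion–exclusion. The cancellation is possible because $f(b)$ decays with the number $w(b)$ of gaps on which $b$ is nonzero. Put $\theta=(2/3)^k$, so that $2/(q-1)\le\theta\le2^{-k/2}$. We claim that

$$|f(b)|\le2^k\theta^{w(b)-1}.\tag{13}$$

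In Eq. (9), write $p_g=p_0+h_g$, where $h_g$ is the value of $h_j$ on the gap. Bound the product by its sum over the $2^k$ possible values of $p_0$. For a fixed value, reveal the matrices $A_i$ from left to right. Every gap except possibly the first directly follows an active block. Given the matrices before that block, $p_0+h_g$ vanishes with probability at most $1/(q-1)$. The conditional mean of $\chi(p_0+h_g)$ is then at most $2/(q-1)\le\theta$, which proves Eq. (13).

Next we choose the inclusion–exclusion weights, using a Möbius transformation as in population recovery [14]. Let

$$\kappa(\zeta)=\frac{(\theta^{-1}-\theta)\zeta}{1-\theta\zeta},\qquad\text{so that}\qquad\theta\big(1-\kappa(\zeta)\big)=\frac{\theta-\zeta}{1-\theta\zeta}.$$

For an integer $t\ge1$, write $[F]_t$ for the degree-$t$ Taylor polynomial of $F$ at zero, evaluated at $\zeta=\theta$. Set $\gamma_s=[\kappa^s]_t$. The series $\kappa$ has nonnegative coefficients, with $\kappa(0)=0$ and $\kappa(\theta)=1$. Hence $\gamma_0=1$, all $\gamma_s$ lie in $[0,1]$, and $\gamma_s=0$ for $s>t$. Define

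$$Q(w)=\sum_{s=0}^t(-1)^s\gamma_s\binom ws=\big[(1-\kappa)^w\big]_t.$$

Then $Q(0)=1$. For $w\ge1$, the function $\theta^w(1-\kappa)^w$ is bounded by one on the unit disc, so its Taylor coefficients have modulus at most one. It also vanishes at $\zeta=\theta$. Bounding the tail of its series gives $\theta^w|Q(w)|\le\theta^{t+1}/(1-\theta)\le3\theta^{t+1}$.

Every $b\ne0$ has either $f(b)=0$ or $w(b)\ge1$. With $t=2+\lceil2\log(6/\epsilon)/k\rceil$, Eq. (13) therefore gives

$$|f(b)\,Q(w(b))|\le3\cdot2^k\theta^t\le\epsilon/2\qquad(b\ne0).\tag{14}$$

It remains to insert the factor $Q(w(b))$ into Eq. (7) with a measurement that does not depend on $a$. We guess where the relevant gaps are and cut the chain there, in the manner of circuit cutting [15].

Let $\mathcal R$ be the family of unions of at most $t$ intervals of blocks, so $|\mathcal R|\le(n+1)^{2t}$. For each copy, draw all $A_j,G_j$ as before, and independently draw a uniform $R\in\mathcal R$. Blocks in $R$ receive no gates and are measured in the computational basis. At most $2t$ half-blocks outside $R$ thereby lose their Bell partner. After the first layer, each qubit of these half-blocks is measured in a uniformly random Pauli basis. Everything else is unchanged, so the depth bounds still hold.

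Given $x\ne y$, compute $p_j$ and $c$ from Eqs. (5) and (6). Suppose that $R$ is the union of a set $T$ of gaps, so that $|T|\le t$. After the first layer, $X^aZ^c$ acts, up to a known phase, as $Z^{c_j}$ on each block in $R$ and as $\sigma(p_{j-1})\otimes\sigma(p_j)$ on each other block. All these factors are measured provided that the random Pauli bases match them on the unpaired half-blocks. This happens with a known probability $\pi\ge3^{-2kt}$.

In that event we learn both the eigenvalue $e$ of $X^aZ^c$ and the string $z_g$ on each gap $g\in T$, and we set

$$\tilde\eta_{xy}=\frac{|\mathcal R|}{\pi}\,(-1)^{|T|}\gamma_{|T|}\,(-1)^{c\cdot x}e\prod_{g\in T}\mathbf 1[z_g\ne x_g].$$

In all other cases we set $\tilde\eta_{xy}=0$. The factor $|\mathcal R|/\pi$ cancels the probability of the event, and the indicators restrict Eq. (7) to strings $b$ that are nonzero on every gap of $T$. Summing over $T$,

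$$\mathbb E\,\tilde\eta_{xy}=\sum_bf(b)\,Q(w(b))\,\rho_{x+b,y+b}.$$

By Eqs. (8) and (14), this is within $\epsilon/2$ of $\rho_{xy}$. Since $|\tilde\eta_{xy}|\le((n+1)3^k)^{2t}$, Eq. (11) shows that

$$O\Big(\epsilon^{-2}\big((n+1)3^k\big)^{4t}\Big)$$

copies suffice. Diagonal elements again come from a second record.

For $D\ge2$, choose $k=\max\{1,\lfloor D/35\rfloor\}$. The depth is then at most $D$, and $D/70\le k\le D$. For $D\le\min\{L,\log n\}$ we have $t=O(L/D)$, so $\log N_D=O(L\log n/D)$. This completes the second line of Eq. (2).

In particular, two layers already give a number of copies polynomial in $n$ at any fixed error. One layer does not: the first line of Eq. (2) is proved in Appendix B.

## Estimation of Arbitrary Operators

The record of Result 1 also estimates any operator $O$ with $\sum_{x,y}|O_{xy}|\le K$. Pair each copy of step 2 with an outcome $z$ of step 3, and form

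$$O_{zz}+\sum_{x\ne y}O_{yx}\,\eta_{xy}.$$

This has modulus at most $K$. By Eqs. (7), (8) and (10), its mean is within $K/(2^k-1)$ of $\mathrm{tr}(O\rho)$. For $\epsilon\le K/2$, any $M$ such operators can therefore be estimated from $O(K^2\epsilon^{-2}\log(2M/\delta))$ copies at depth $O(\log(K/\epsilon))$.

The class contains $K|y\rangle\langle x|$. By Result 2, this depth is optimal up to a constant factor if the number of copies is to be independent of $n$.

The projector onto a state with $s$ nonzero computational-basis amplitudes has $K\le s$. For example, the fidelity with any state $(|x\rangle+e^{i\varphi}|y\rangle)/\sqrt2$ can be estimated at depth $O(\log(1/\epsilon))$, with $x$, $y$ and $\varphi$ chosen after the experiment.

## Discussion

On a line without ancillas, SQST can keep its $O(\epsilon^{-2})$ copies at a depth set by the precision alone. This improves on the $O(\log n)$ depth of [6] whenever $1/\epsilon=n^{o(1)}$. The improvement is specific to the task, since approximate designs on a line need depth $\Omega(\log n)$ [5]. It rests on Eq. (8), which lets a small-bias distribution stand in for a uniform one.

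Below the threshold depth, Eq. (2) fixes the logarithm of the optimal number of copies up to a constant factor, in its stated range of $\epsilon$. We have not optimised the constants, and all gates are taken to be noiseless. The lower bounds use nonadaptivity, the absence of ancillas and the geometry of the line. We leave open the corresponding trade-offs with ancillas or with all-to-all gates.

## Appendix A: An Incomplete Last Block

If $2k$ does not divide $n$, complete the last block with virtual qubits in the state $|0\rangle$. After the first layer has acted on the other blocks, consider the last block together with the right half of the preceding block, if there is one. In either protocol, these qubits are measured in a stabilizer basis $\{|\phi_s\rangle\}$. Fewer than $3k$ of them are real.

Take the Pauli operators $P$ on these real qubits for which some $P\otimes Z^v$ is diagonal in $\{|\phi_s\rangle\}$, with $Z^v$ acting on the virtual qubits. By the usual stabilizer update rule, they form a maximal commuting family. Every nonzero vector $(I\otimes\langle0|)|\phi_s\rangle$ is a joint eigenvector of this family.

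The measurement can thus be simulated exactly by measuring the real qubits in that joint eigenbasis and then sampling $s$ classically. No ancilla is needed. This step has depth at most $21k$, which with $14k$ for the first layer gives $35k$. For $k=1$ it involves at most two real qubits and takes one gate.

## Appendix B: Depth Zero and One

Throughout, $n$ is large and $2^{-\sqrt n}\le\epsilon\le1/6$.

**Lower bound.** Put all even-numbered qubits in $|0\rangle$. A circuit of depth at most one then acts on the $n'=\lceil n/2\rceil$ odd qubits as a product of single-qubit POVMs. Write the effects on qubit $i$ as

$$\langle b|E_o|b\rangle=\omega_i(o)\big(1+(-1)^b\mu_i(o)\big),\qquad b\in\{0,1\}.$$

Here $\omega_i$ is a probability distribution under which $\mu_i$ has mean zero. Let $\nu_i$ be the variance of $\mu_i$. Positivity gives $|\langle0|E_o|1\rangle|\le\omega_i(o)\sqrt{1-\mu_i(o)^2}$.

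Let $r=\lfloor n'/4\rfloor$. Let $t$ be the least degree of a real polynomial that approximates $\mathbf 1[b=0]$ on $\{0,1\}^r$ to within $2\epsilon$. For error $\Delta\in[2^{-r},1/3]$ this degree is $\Omega(\sqrt{r\log(1/\Delta)})$ [16], so $t=\Omega(\sqrt{nL})$. By linear programming duality there is a real function $\psi$ with $\sum_b|\psi(b)|=1$ and $\psi(0)>2\epsilon$ that is orthogonal to all polynomials of degree below $t$.

Choose a uniformly random set $S$ of $r$ odd qubits. Let $\bar0$ and $\bar1$ be the constant strings on the other odd qubits, and define

$$\rho_\pm=\frac12\sum_b|b\rangle\langle b|_S\otimes\Big[|\psi(b)|\big(|\bar0\rangle\langle\bar0|+|\bar1\rangle\langle\bar1|\big)\pm\psi(b)\big(|\bar0\rangle\langle\bar1|+|\bar1\rangle\langle\bar0|\big)\Big].$$

These states have an element that differs by $\psi(0)>2\epsilon$. Their total variation distance on one copy satisfies

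$$d\le\mathbb E_\omega\Big[\Big|\sum_b\psi(b)\prod_{i\in S}\big(1+(-1)^{b_i}\mu_i\big)\Big|\prod_{j\notin S}\sqrt{1-\mu_j^2}\Big].$$

The sum over $b$ expands into monomials $\prod_{i\in T}\mu_i$ with $T\subseteq S$, $|T|\ge t$ and coefficients of modulus at most one. These monomials are orthogonal under $\omega$. By independence and Cauchy–Schwarz,

$$d^2\le\sum_{T\subseteq S,\ |T|\ge t}\ \prod_{i\in T}\nu_i\prod_{j\notin S}(1-\nu_j).$$

Let $J$ be a random set containing each odd qubit $i$ independently with probability $\nu_i$. The summand equals $\Pr(T\subseteq J\subseteq S)$, so

$$d^2\le\mathbb E_J\big[2^{|J|}\,\mathbf 1(|J|\ge t,\ J\subseteq S)\big].$$

For fixed $J$ we have $\Pr_S(J\subseteq S)\le4^{-|J|}$. Hence $\mathbb E_S\,d^2\le2^{-t}$ for every circuit. Total variation distance is subadditive over copies, so $N2^{-t/2}\ge1/3$ and $\log N_1=\Omega(\sqrt{nL})$.

**Upper bound.** We reduce to lossy population recovery and use the three-lines argument of [17]. Put $\alpha=\sqrt{L/n}\le1/2$. Measure each qubit in $Z$ with probability $\alpha$, and otherwise in $X$ or $Y$ with equal probability.

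Let $a=x+y$. If no qubit in the support of $a$ is measured in $Z$, we obtain the eigenvalue $e$ of $X^aZ^c$, with $c$ uniform among strings on that support. In this case let $j$ count the $Z$ outcomes that disagree with $x$, and set $\xi(z)=(1-\alpha)^{-|a|}(-1)^{c\cdot x}e\,z^j$. Otherwise set $\xi=0$. Then

$$\mathbb E\,\xi(z)=F(1-\alpha+\alpha z),\qquad F(u)=\sum_{b\text{ disjoint from }a}\rho_{x+b,y+b}\,u^{|b|}.$$

Here $F(0)=\rho_{xy}$, and $|F|\le1$ on the unit disc by Eq. (8).

The polynomial $\xi$ has degree at most $n$, and its coefficient vector has Euclidean norm at most $(1-\alpha)^{-n}$. Let $\Delta=(\epsilon/2)^{1/\alpha}$ and $N=\lceil3(n+1)(1-\alpha)^{-2n}\Delta^{-2}\rceil$. By Markov's inequality and Cauchy–Schwarz, with probability at least $2/3$ the average $\bar\xi$ of $N$ samples is within $\Delta$ of its mean everywhere on $|z|=1$.

Return $\tilde F(0)$ for any polynomial $\tilde F$ that is bounded by one on the unit disc and satisfies $|\tilde F(1-\alpha+\alpha z)-\bar\xi(z)|\le\Delta$ on $|z|=1$. On the event above, $F$ itself is such a polynomial.

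Substitute $u=(\zeta-1)/(\zeta+1)$. The function $F-\tilde F$ is bounded by $2$ for $\mathrm{Re}\,\zeta\ge0$. It is bounded by $2\Delta$ on the line $\mathrm{Re}\,\zeta=(1-\alpha)/\alpha$, which maps into the circle $|u-(1-\alpha)|=\alpha$. Hadamard's three-lines theorem at $\zeta=1$ gives

$$|F(0)-\tilde F(0)|\le2\Delta^{\alpha/(1-\alpha)}\le\epsilon.$$

Finally, $\log N=O(\log n+\alpha n+L/\alpha)=O(\sqrt{nL})$. Since $N_1\le N_0$, this completes the proof of Result 3.
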